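# A sharp limit on the number of normal densities in safe importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The safe importance sampling method of Owen and Zhou draws $n$ points from a mixture of $m$ densities and fits those densities as control variates by least squares. We determine how large $m$ can be when the components are univariate normal, with unit variance and any distinct means in a fixed interval. Let $m\sim c\log n$. For $c<1/2$ the fitted coefficients are asymptotically as good as the optimal ones. For $c>1/2$ the worst case error, over integrands having variance at most one under every component, is $n^{\psi(c)+o(1)}$ in probability, where $\psi(c)=(c/2)\log(2c/e)-1/4$. Thus the Monte Carlo rate is lost beyond $m=0.5\log n$, and consistency is lost beyond $m\approx1.7956\log n$. The lower bound holds for every estimate that uses the same sample and integrates linear combinations of the components exactly. Least squares has the same error exponent on most normal tail probabilities. Adding one wide density restores the method whenever $m^3/n\to0$.

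KEY WORDS: control variates, defensive sampling, exponential sums, lower bounds, mixture sampling, Monte Carlo

## 1 Introduction

Suppose that we wish to estimate

$$I=I(f)=\int f(x)q(x)\,dx, \tag{1}$$

where $q$ is a probability density, and that we have candidate importance sampling densities $p_1,\dots,p_m$. Let $\sigma_j^2=\int f^2q^2/p_j\,dx-I^2$ be the asymptotic variance under $p_j$. Owen & Zhou (2000) sample from $p_\alpha=\sum_j\alpha_jp_j$ and use the $p_j$ as control variates. They prove that the asymptotic variance $\sigma_*^2$ with optimal coefficients satisfies

$$\sigma_*^2\le\min_j\sigma_j^2/\alpha_j. \tag{2}$$

They also prove that for fixed $m$, least squares coefficients do asymptotically as well as the optimal ones. They advise taking $n$ large relative to $m$.

This paper finds how large $n$ has to be for a familiar list of densities, the mean shifts of a standard normal $q$ by bounded amounts. The answer is $n=e^{(2+o(1))m}$, wherever the means are placed and however they are weighted. When $m/\log n\to c>1/2$, the worst case error is, in probability and up to a factor $n^{o(1)}$,

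$$\epsilon_n=n^{-1/4}\Big(\frac{2m}{e\log n}\Big)^{m/2}=n^{\psi(c)+o(1)},\qquad \psi(c)=\frac c2\log\frac{2c}{e}-\frac14. \tag{3}$$

The exponent increases from $\psi(1/2)=-1/2$ and crosses zero at $c_1\approx1.7956$.

No bad density is needed to cause this failure. The worst case is taken over integrands with every $\sigma_j\le1$, and for these the same sample has mean squared error at most $1/n$ if the control variates are left out. The cause is a linear combination of the densities that is small wherever the sample lies and has a large integral elsewhere.

### 1.1 Outline

Section 2 defines the estimates and shows that sums of exponentials imitate polynomials. In Example 1 there, a number between $-1$ and $1$ is estimated from $10^5$ points, and the error almost always exceeds 3000. Section 3 finds how fast a sum of exponentials can grow outside an interval.

Section 4 proves the lower bound, Theorem 1. It covers every estimate that is exact on the span of the densities. As a consequence, no weighted sum of the sampled values, with weights free of $f$, can deliver a guarantee near (2) when $c>1/2$ and the $\alpha_j$ are equal.

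Section 5 treats least squares. Theorem 2 shows that it matches the optimal coefficients for $c<1/2$, and Theorem 3 shows that it attains the lower bound for $c>1/2$. Section 6 shows that ordinary tail probabilities are about as hard for least squares as the worst case. Section 7 gives a remedy.

### 1.2 Background

Defensive mixtures are due to Hesterberg (1995) and multiple importance sampling to Veach & Guibas (1995). The method of Owen & Zhou (2000) has been developed by Tan (2004), He & Owen (2014) and Kondapaneni et al. (2019).

Portier & Segers (2019) let the number of control variates grow with $n$. Leluc, Portier & Segers (2021) and Leluc, Portier, Segers & Zhuman (2022) give finite sample error bounds. These are upper bounds, under conditions on the leverage function. Cohen, Davenport & Leviatan (2013) use the same function for least squares approximation.

The closest negative result that we know is by Glasserman & Yu (2004), extended by Gerhold (2011). For regression methods in option pricing, they show that the number of Hermite polynomials can grow only like $\log n$. Their criterion is the mean squared error of a particular estimate of the coefficient vector.

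Our lower bound uses a function that is small at the sample points and large away from them. Platte, Trefethen & Kuijlaars (2011) use that idea for equispaced points. The polynomial estimates in Section 3 follow standard methods of weighted potential theory (Saff & Totik 1997). We transfer them to exponential sums with the formula of Harish-Chandra (1957) and Itzykson & Zuber (1980), which Gross & Richards (1989) applied to total positivity.

What is new here is the exact exponent (3) for the integral itself. It holds with probability tending to one, for every placement of the means, and as a lower bound it holds for all exact estimates.

## 2 Mixture sampling

From here on $q=\varphi$ is the standard normal density and $p_j(x)=\varphi(x-\mu_j)$, for distinct $\mu_j\in[-a,a]$. The weights $\alpha_j$ are positive and sum to one. Every $p_j$, and hence $p_\alpha$, satisfies

$$e^{-a|x|-a^2/2}\le p(x)/\varphi(x)\le e^{a|x|}. \tag{4}$$

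Except in Section 7, limits are taken as $n\to\infty$ with $a$ fixed and $m/\log n\to c\in(0,\infty)$. The means, weights and integrand may change with $n$, and implied constants do not depend on them. An event holds *with high probability* if its probability tends to one.

### 2.1 The least squares estimate

The points $X_1,\dots,X_n$ are independent. Either all of them come from $p_\alpha$, or exactly $n\alpha_j$ come from $p_j$. Our results hold for both schemes. Put

$$\langle g,u\rangle=\int gu\,p_\alpha\,dx,\qquad\langle g,u\rangle_n=\frac1n\sum_{i=1}^ng(X_i)u(X_i),$$

with corresponding norms $\|\cdot\|$ and $\|\cdot\|_n$. Under either scheme,

$$E\langle g,1\rangle_n=\langle g,1\rangle,\qquad \operatorname{Var}\langle g,1\rangle_n\le\|g\|^2/n. \tag{5}$$

Let $\rho=\varphi/p_\alpha$, so that $I=\langle f\rho,1\rangle$. We assume that $\|f\rho\|<\infty$. Let $\mathcal E$ be the span of $e^{\mu_1x},\dots,e^{\mu_mx}$. The regressors $p_j/p_\alpha$ span $\mathcal U=\{P\rho:P\in\mathcal E\}$, which contains the constants. A nonzero member of $\mathcal E$ has at most $m-1$ real zeros. Therefore $\langle\cdot,\cdot\rangle_n$ is almost surely an inner product on $\mathcal U$ when $n\ge m$.

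The estimate of Owen and Zhou is $\hat I=\langle\hat u,1\rangle$, where $\hat u$ minimizes $\|f\rho-u\|_n$ over $\mathcal U$. Define $D\in\mathcal U$ by

$$\langle D,u\rangle_n=\langle u,1\rangle-\langle u,1\rangle_n,\qquad u\in\mathcal U. \tag{6}$$

Because $1+D\in\mathcal U$, we have $\hat I=\langle\hat u,1+D\rangle_n=\langle f\rho,1+D\rangle_n$. Let $r$ be the residual from projecting $f\rho$ on $\mathcal U$ in the norm $\|\cdot\|$. Then $\|r\|=\sigma_*$ and

$$\hat I-I=\langle r,1\rangle_n+\langle r,D\rangle_n. \tag{7}$$

The first term is the error of the estimate $\hat I_*$ that uses the optimal coefficients. The second is the cost of fitting them. By convexity of $1/p$, we also have $\sigma_*^2\le\|f\rho-I\|^2\le\sum_j\alpha_j\sigma_j^2$.

### 2.2 Exact estimates

An *estimate* is any function of the points $X_i$ and the values $f(X_i)$. It may be nonlinear or randomized, and it may use full knowledge of the densities. We call it *exact* if, for each $f\in\mathcal E$, it equals $I(f)$ with probability one. These are the $f$ for which $f\varphi$ is a linear combination of the $p_j$.

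The estimate $\hat I$ is exact. It remains exact if the coefficients are fitted by weighted least squares, or fitted on $m$ or more of the points and applied to the others.

### 2.3 Failure of exact estimates

The next lemma is the reason that the placement of the means does not matter.

**Lemma 1** *Let $Q$ be a real polynomial of degree less than $m$ whose zeros are real and distinct. Then $QH\in\mathcal E$ for some function $H(z)=\int e^{sz}\,d\nu(s)$, where $\nu$ is a probability measure on $[-a,a]$. In particular, for real $y$ and complex $z$,*

$$e^{-a|y|}\le H(y)\le e^{a|y|},\qquad|H(z)|\le H(y)e^{a|z-y|}. \tag{8}$$

**Proof:** After discarding some means, we may suppose that $Q$ has $m-1$ zeros $x_1,\dots,x_{m-1}$. The Harish-Chandra–Itzykson–Zuber formula states that

$$\det\big(e^{\mu_jx_i}\big)_{i,j=1}^m=C_m\prod_{i<j}(\mu_j-\mu_i)(x_j-x_i)\int\exp\Big(\sum_{i,j}x_i\mu_j|W_{ij}|^2\Big)dW,$$

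where $C_m>0$ and $dW$ is Haar measure on the $m\times m$ unitary matrices.

Regard both sides as functions of $x_m$. The left side belongs to $\mathcal E$. The product on the right is a nonzero multiple of $Q(x_m)$. The coefficient of $x_m$ in the exponent is $\sum_j\mu_j|W_{mj}|^2\in[-a,a]$, so the integral is a positive multiple of a function $H(x_m)$ of the stated form. □

**Example 1** *Take $n=10^5$ and any $61$ distinct means in $[-1/2,1/2]$. Let $T_{60}$ be the Chebyshev polynomial of degree $60$, and use Lemma 1 to form $P(x)=e^{-3}T_{60}(x/6)H(x)\in\mathcal E$. The integrand is $f(x)=P(x)1_{|x|\le6}$.*

Here $|f|\le1$ by (8). Mixture sampling without control variates has standard deviation at most $(e^{1/4}/n)^{1/2}<0.004$.

The chance that some $|X_i|$ exceeds 6 is at most $2n\int_{5.5}^\infty\varphi\,dx<0.004$. When none does, an exact estimate cannot distinguish $f$ from $P$, and it returns $I(P)$. Its error is then

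$$\int_{|x|>6}P\varphi\,dx\ge\frac{e^{-3}}{\sqrt{2\pi}}\int_{8.5}^{9.5}\exp\Big(60\operatorname{arccosh}\frac x6-\frac x2-\frac{x^2}2\Big)dx.$$

The exponent is concave and exceeds 12 at both endpoints. So with probability above 0.99 the error is more than $e^9/\sqrt{2\pi}>3000$. One of the means may be zero, so mixing in the nominal density gives no protection.

## 3 Growth of exponential sums

The sample ends near $\pm\sqrt{2\log n}$. A function of size $e^{x^2/4}$ on that range has only a moderate second moment there. This section finds how large such a member of $\mathcal E$ can be outside the range.

Let $R/\sqrt m$ stay between two positive constants. Write a complex number as $z=R\cosh(t+i\theta)$ with $t\ge0$, so that $t=0$ on $[-R,R]$. Define

$$U(z)=mt+\frac{R^2}8\big(1+e^{-2t}\cos2\theta\big).$$

This function is continuous, is harmonic off $[-R,R]$, and differs from $m\log|z|$ by a bounded amount near infinity. Direct calculation gives

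$$U(z)-\operatorname{Re}\frac{z^2}4=mt-\frac{R^2}8\sinh2t\cos2\theta, \tag{9}$$

so $U(x)=x^2/4$ on $[-R,R]$. From $|z|\ge Rt$ and $|1+e^{-2t-2i\theta}|\le2|z|/R$ we get

$$0\le U(z)\le(m/R+R/4)|z|. \tag{10}$$

Put $h=(m/2)\log(4m/(eR^2))-R^2/8$. For real $x=\pm R\cosh t$,

$$U(x)-\frac{x^2}2=mt-\frac{R^2}8(1+e^{2t})\le h-\frac{(Re^t-2\sqrt m)^2}8, \tag{11}$$

with equality when $Re^t=2\sqrt m$. The inequality is $\log y\le y-1$ applied to $y=Re^t/(2\sqrt m)$. Substituting $w=Re^t$, for which $|x|\le w$ and $|dx|\le dw$, gives

$$\int_{|x|>R}e^{U(x)+a|x|}\varphi(x)\,dx\le2e^h\int e^{aw-(w-2\sqrt m)^2/8}\,dw=e^{h+O(\sqrt m)}. \tag{12}$$

The rate (3) enters because

$$R^2=2\log n+O(m^{2/3})\quad\text{implies}\quad h=\log\epsilon_n+O(m^{2/3}). \tag{13}$$

### 3.1 An upper bound

Divide $[-R,R]$ into $m^3$ disjoint intervals of equal length, called cells.

**Lemma 2** *Let $P\in\mathcal E$, and suppose that each cell contains a point $y$ with $|P(y)|\le e^{y^2/4}$. If $m$ is large enough, then $|P(z)|\le2m\exp(U(z)+a|z|+aR)$ for all complex $z$.*

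**Proof:** Let $Y$ consist of one such point from each cell. First take a polynomial $Q$ of degree less than $m$, and let $K$ be the maximum of $|Q(x)|e^{-x^2/4}$ on $[-R,R]$. The maximum principle for $\log|Q|-U$ gives $|Q|\le Ke^U$ everywhere.

If $z$ is within $R/m^2$ of $[-R,R]$, then $2R\cosh t=|z-R|+|z+R|\le2R+2R/m^2$. Hence $t\le\sqrt2/m$, and $|Q(z)e^{-z^2/4}|=O(K)$ by (9). By Cauchy's estimate, $Q(x)e^{-x^2/4}$ has derivative $O(Km^2/R)$ on $[-R,R]$, and so it changes by $O(K/m)$ within a cell. For large $m$ it follows that

$$|Q(z)|\le2e^{U(z)}\max_{y\in Y}|Q(y)|e^{-y^2/4}.$$

Now choose $y_1,\dots,y_m\in Y$ to maximize $\prod_{i<j}|y_i-y_j|\prod_ie^{-y_i^2/4}$, and let $L_i$ be the Lagrange polynomials of these points. Replacing $y_i$ by another $y\in Y$ cannot increase the product. That is, $|L_i(y)|e^{-y^2/4}\le e^{-y_i^2/4}$ on $Y$, and therefore $|L_i(z)|\le2e^{U(z)-y_i^2/4}$.

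Lemma 1 gives functions $L_iH_i/H_i(y_i)\in\mathcal E$. The $i$th equals one at $y_i$ and zero at the other $y_j$. They form a basis of $\mathcal E$, and

$$P(z)=\sum_{i=1}^mP(y_i)L_i(z)H_i(z)/H_i(y_i).$$

The result follows from (8). □

We will mostly use Lemma 2 in the following form. Suppose that each cell $C$ contains a point $y$ with

$$P(y)^2\rho(y)^2\int_Cp_\alpha\,dx\le2. \tag{14}$$

By (4), the integral is at least $e^{-y^2/2-O(\sqrt m)}$, and $\rho(y)\ge e^{-O(\sqrt m)}$. Applying the lemma to a multiple of $P$ gives

$$\log|P(z)|\le U(z)+a|z|+O(\sqrt m)\qquad\text{for all }z. \tag{15}$$

### 3.2 A matching function

**Lemma 3** *Let $c>1/2$ and $R^2=2\log n+O(m^{2/3})$. For large $n$ there is a $P\in\mathcal E$ with $|P(x)|\le e^{x^2/4}$ on $[-R,R]$ and*

$$\int_{|x|>R}P\varphi\,dx\ge\epsilon_ne^{-O(m^{2/3})}.$$

**Proof:** Let $k$ be whichever of $m-1$ and $m-2$ is even. Since $c>1/2$, we have $k>R^2/4$ for large $n$. Let $\lambda$ be the image under $s\mapsto R\cos s$ of the positive measure

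$$\pi^{-1}\big(k-(R^2/4)\cos2s\big)\,ds,\qquad0\le s\le\pi.$$

Its mass is $k$. For every $t\ge0$, the expansion

$$\log|z-R\cos s|=\log\frac R2+t-2\sum_{j\ge1}\frac{e^{-jt}\cos j\theta\cos js}j$$

holds in $L^2(ds)$. Integrating it gives

$$V(z)\equiv\int\log|z-y|\,d\lambda(y)=U(z)-(m-k)t+C_0,$$

where $C_0=k\log(R/2)-R^2/8$.

Cut $[-R,R]$ into consecutive intervals $J_1,\dots,J_k$ of unit $\lambda$-mass. Pick an interior point $x_i$ of each, and let $Q(x)=\prod_i(x-x_i)$. We compare $\log|Q|$ with $V$.

Suppose that $x\in J_l$. For $l<i<k$ we have $\log|x-x_i|\le\int_{J_{i+1}}\log|x-y|\,d\lambda(y)$. For $1<i<l$ the same holds with $J_{i-1}$. At most three zeros and three intervals are left unmatched. Each such zero contributes at most $\log2R$ to $\log|Q(x)|$. The $\lambda$-mass within distance $\delta$ of $x$ is $O(m\sqrt\delta)$, so each such interval contributes at least

$$-\int_0^\infty\min\big(1,O(m)e^{-v/2}\big)\,dv\ge-O(\log m)$$

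to $V(x)$. Thus $\log|Q|\le V+O(\log m)$ on $[-R,R]$.

For $x\ge R+1$ and $i<k$, we have instead $\log(x-x_i)\ge\int_{J_{i+1}}\log(x-y)\,d\lambda(y)$. Also $\log(x-x_k)\ge0$. Hence $\log Q(x)\ge V(x)-\log2x$.

Take $H$ from Lemma 1 and put $P=e^{-C_0-aR}m^{-C}QH$. For a large enough constant $C$, we have $|P(x)|\le e^{x^2/4}$ on $[-R,R]$. Outside that interval $P$ is positive, because $k$ is even.

Let $x_*>0$ be the point of equality in (11). There $e^t\to\sqrt{2c}>1$, so $R+1\le x_*\le2\sqrt m$ for large $n$. On $[x_*,x_*+1]$ we have $\log P\ge U-O(\sqrt m)$. On that interval $U$ is increasing, and $x^2/2$ changes by $O(\sqrt m)$. The integral of $P\varphi$ over it is therefore at least $e^{h-O(\sqrt m)}$. Now use (13). □

## 4 The lower bound

Theorem 1 sharpens Example 1. A single integrand defeats all exact estimates, even though each of the $m$ densities samples it well.

**Theorem 1** *Let $m/\log n\to c>1/2$. There are a constant $C=C(a,c)$ and integrands $f_n$ with $\max_j\sigma_j\le1$ such that any exact estimate $\tilde I$ satisfies*

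$$\tilde I-I(f_n)\ge\epsilon_ne^{-Cm^{2/3}}$$

*with high probability.*

**Proof:** For $R>a$, the normal tail bound gives

$$E\,\#\{i:|X_i|>R\}\le ne^{-(R-a)^2/2}\le ne^{-R^2/2+aR}. \tag{16}$$

Take $R^2=2\log n+m^{2/3}$. Then with high probability every $X_i$ lies in $[-R,R]$.

Let $P$ be as in Lemma 3. By (4), for each $j$,

$$\int_{-R}^RP^2\varphi^2/p_j\,dx\le2Re^{aR+a^2/2}\equiv K^2.$$

Put $f_n=K^{-1}P1_{[-R,R]}$, so that every $\sigma_j\le1$. When all the points lie in $[-R,R]$, the data for $f_n$ are the data for $P/K\in\mathcal E$. An exact estimate then returns $I(P)/K$, and its error is $K^{-1}\int_{|x|>R}P\varphi\,dx$. Since $K=e^{O(\sqrt m)}$, Lemma 3 completes the proof. □

### 4.1 Interpretation of Theorem 1

For linear methods, exactness is forced by any guarantee of the form (2). Consider $\tilde I=\sum_iw_if(X_i)$, with weights that may depend on the whole sample but not on $f$. Suppose that, for some finite $K_n$,

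$$E(\tilde I-I)^2\le K_n\min_j\sigma_j^2\qquad\text{for all }f.$$

The integrand $p_j/\varphi$ has $\sigma_j=0$, so $\tilde I$ integrates it without error. By linearity $\tilde I$ is exact, and Theorem 1 gives $K_n\ge n^{2\psi(c)-o(1)}$. With equal $\alpha_j$, the optimal coefficients achieve $K_n=m/n$. For $c>1/2$, every choice of weights therefore falls short of (2) by a power of $n$.

A ridge penalty or a truncated singular value decomposition can avoid the error in Theorem 1 only by giving up exactness. If its tuning does not depend on $f$, it then has no finite $K_n$. The theorem makes no claim about nonlinear estimates that are not exact.

The proof also applies when $P$ is built from only some of the means. So if $m/\log n\to\infty$, the worst case error of an exact estimate exceeds every fixed power of $n$.

## 5 Least squares

This section shows that neither the threshold $1/2$ nor the exponent in Theorem 1 can be improved. We do not treat the boundary case $c=1/2$.

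### 5.1 Few densities

We begin with a truncated form of the usual leverage argument. Let $\mathbf u(x)$ be a column vector whose components form an orthonormal basis of $\mathcal U$ for $\langle\cdot,\cdot\rangle$. Then $|\mathbf u(x)|$ is the largest value of $|u(x)|$ over $u\in\mathcal U$ with $\|u\|=1$. The lemma holds for any list of densities.

**Lemma 4** *Suppose that $|\mathbf u|^2\le\Lambda$ on a set $A$, and that $\int_{A^c}|\mathbf u|^2p_\alpha\,dx\le\tau$. If $m(\Lambda/n+\tau)\to0$, then $\hat I-\hat I_*=o_p(\sigma_*n^{-1/2})$.*

**Proof:** Let $G=\langle\mathbf u,\mathbf u^T\rangle_n$, $\mathbf s=\langle\mathbf u,r\rangle_n$ and $\mathbf d=\langle\mathbf u,1\rangle-\langle\mathbf u,1\rangle_n$. When $G$ is invertible, (6) and (7) give $\hat I-\hat I_*=\mathbf d^TG^{-1}\mathbf s$.

The mean of $G$ is the identity matrix, and the mean of $\mathbf s$ is zero. Split each into its parts from $A$ and $A^c$. Use (5) on the first part and absolute moments on the second. With the Frobenius norm for matrices, this gives

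$$E|G-EG|\le\sqrt{m\Lambda/n}+2\tau,\qquad E|\mathbf s|\le\sigma_*\big(\sqrt{\Lambda/n}+2\sqrt\tau\big).$$

Also $E|\mathbf d|^2\le m/n$. Thus the eigenvalues of $G$ exceed $1/2$ with high probability, and the result follows from Markov's inequality. □

**Theorem 2** *Let $m/\log n\to c\in(0,1/2)$. Then $\hat I-\hat I_*=o_p(\sigma_*n^{-1/2})$ for any sequence of integrands with $\sigma_*<\infty$.*

**Proof:** Take $R=2\sqrt m$. If $\|P\rho\|=1$, then every cell contains a point satisfying (14). By (15) and (4),

$$\log|\mathbf u(x)|\le U(x)+2a|x|+O(\sqrt m).$$

For $|x|=R\cosh t$, equation (9) now reads $U(x)-x^2/4=m(t-\tfrac12\sinh2t)\le0$.

Choose $t_0>0$ with $2c\cosh^2t_0<1$, and let $A=\{|x|\le R\cosh t_0\}$. On $A$, for some $\eta>0$ and large $n$,

$$|\mathbf u|^2\le\exp\big(2m\cosh^2t_0+O(\sqrt m)\big)\le n^{1-\eta}.$$

There is a $\kappa>0$ with $t-\tfrac12\sinh2t\le-\kappa\cosh^2t$ for all $t\ge t_0$. So off $A$,

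$$|\mathbf u|^2p_\alpha\le\exp\big(-\kappa x^2/2+5a|x|+O(\sqrt m)\big).$$

The integral of this over $A^c$ is at most $n^{-\eta}$, after decreasing $\eta$ if necessary. Lemma 4 applies. □

### 5.2 Many densities

**Theorem 3** *Let $m/\log n\to c>1/2$. There is a constant $C=C(a,c)$ such that, for any sequence of integrands with $\sigma_*<\infty$,*

$$|\hat I-I|\le\sigma_*\epsilon_ne^{Cm^{2/3}}$$

*with high probability. Furthermore, with high probability,*

$$\epsilon_ne^{-Cm^{2/3}}\le\|D\|_n\le\epsilon_ne^{Cm^{2/3}}. \tag{17}$$

**Proof:** Take $R^2=2\log n-m^{2/3}$ and $A=[-R,R]$. The following three events have high probability.

(i) Each cell contains at least half its expected number of sample points. By (4), each expected number is at least $\exp(m^{2/3}/2-O(\sqrt m))$, so Chebyshev's inequality and a union bound over the $m^3$ cells suffice.

(ii) At most $\exp(m^{2/3})$ points lie outside $A$. This follows from (16).

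(iii) For all $u\in\mathcal U$, we have $|\langle u1_A,1\rangle-\langle u1_A,1\rangle_n|\le mn^{-1/2}\|u1_A\|$. To see this, apply (5) to an orthonormal basis of the functions $u1_A$. The sum of the squared deviations has mean at most $m/n$.

Suppose that all three hold, and let $P\in\mathcal E$ have $\|P\rho\|_n=1$. By (i), the sample point minimizing $|P\rho|$ in each cell satisfies (14). So $P$ satisfies (15), and in particular $\|P\rho1_A\|\le e^{O(\sqrt m)}$.

Split the right side of (6) into its parts from $A$ and $A^c$. Event (iii) bounds the part from $A$. Event (ii) and the Cauchy–Schwarz inequality bound $\langle P\rho1_{A^c},1\rangle_n$. We obtain

$$\Big|\langle D,P\rho\rangle_n-\int_{|x|>R}P\varphi\,dx\Big|\le n^{-1/2}e^{O(m^{2/3})}. \tag{18}$$

By (15), (12) and (13), the integral is at most $\epsilon_ne^{O(m^{2/3})}$ in absolute value. Since $\psi(c)>-1/2$, taking the supremum over $P$ proves the upper bound in (17).

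By (5), with high probability $|\langle r,1\rangle_n|\le m\sigma_*n^{-1/2}$ and $\|r\|_n\le m\sigma_*$. Then (7) gives

$$|\hat I-I|\le m\sigma_*\big(n^{-1/2}+\|D\|_n\big),$$

which proves the first assertion. The integrands of Theorem 1 have $\sigma_*\le1$. Applying the last display to them proves the lower bound in (17). □

Theorems 1 and 3 together show that, for $c>1/2$, least squares attains the best exponent available to an exact estimate on the class $\max_j\sigma_j\le1$. The factor $e^{O(m^{2/3})}$ is $n^{o(1)}$, but it can be substantial at practical sample sizes. Example 1 is our only claim for a specific $n$.

## 6 Tail probabilities

The integrands in Theorem 1 oscillate, take both signs, and change with $n$. One might hope that least squares does better on a simple fixed integrand. Here we consider $f_b(x)=1_{x>b}$, for which every $\sigma_j^2\le e^{a^2}$. Write $\operatorname{err}(b)=\hat I-I$ for this integrand.

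The weights $1+D(X_i)$ differ from one by about $\epsilon_n$ in root mean square. We need to show that they do so near most $b$. The next lemma says that a function cannot be very small on even a short interval and still have nearly maximal growth.

**Lemma 5** *Let $c>1/2$ and $R^2=2\log n+O(m^{2/3})$, and fix $B,\eta>0$. Suppose that $P\in\mathcal E$ satisfies (15), and that $|P|\le e^{-\eta m}$ on an interval $J\subset[-B,B]$ of length $m^{-3}$. Then for large $n$,*

$$\int_{|x|>R}|P|\varphi\,dx\le\epsilon_n\exp(-m/\log^4m).$$

**Proof:** Below, $\eta_1,\eta_2,\eta_3$ are positive constants. Let $x_0$ be the midpoint of $J$. For $s\ge0$, let $M(s)$ be the maximum of $\log|P|$ on the ellipse traced by $x_0+\tfrac12m^{-3}\cosh(s+i\theta)$. By Hadamard's three circles theorem $M$ is convex, and $M(0)\le-\eta m$.

Put $\ell=\sqrt m/\log^2m$, and choose $s$ with $\tfrac12m^{-3}\cosh s=2\ell$. Then $s=O(\log m)$. By (15) and (10), $M(s+1)\le O(m/\log^2m)$. Convexity gives

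$$M(s)\le\frac{M(0)+sM(s+1)}{s+1}\le-\frac{\eta_1m}{\log m}.$$

The ellipse with parameter $s$ encloses $[-\ell,\ell]$, so the same bound holds for $\log|P|$ on that interval.

Next write $z=R(\zeta+1/\zeta)/2$, and put $\gamma=(\sqrt{2c}-1)/2$. The function $v(\zeta)=\log|P(z)|-U(z)$ is subharmonic in the annulus $1<|\zeta|<1+4\gamma$. By (15) it is at most $O(\sqrt m)$ on the closed annulus. Since $U\ge0$, it is at most $-\eta_1m/\log m$ on an arc of the unit circle of length at least $\ell/R$.

The Poisson kernel of a fixed annulus has a positive lower bound on compact subsets. Therefore

$$v(\zeta)\le-\eta_2m/\log^3m\qquad\text{when }1+\gamma\le|\zeta|\le1+3\gamma.$$

By (12), the real $x$ with $|\zeta|=e^t$ in this range contribute at most $\exp(h+O(\sqrt m)-\eta_2m/\log^3m)$ to the integral.

For the other real $x$ with $|x|>R$, we have $|Re^t-2\sqrt m|\ge\gamma R/2$, because $2\sqrt m/R\to1+2\gamma$. By (15) and the Gaussian integral in (12), they contribute at most $\exp(h-\eta_3m)$. The result follows from (13). □

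**Theorem 4** *Let $m/\log n\to c>1/2$, and fix $B,\delta>0$. With high probability, the set*

$$S=\{b\in[-B,B]:|\operatorname{err}(b)|\le\epsilon_nn^{-\delta}\}$$

*has Lebesgue measure at most $m^{-2}$. Consequently, for almost every fixed $b$, as $n\to\infty$ through powers of two,*

$$\frac{\log|\operatorname{err}(b)|}{\log n}\to\psi(c)\quad\text{in probability.}$$

**Proof:** We may assume that $\delta<\min(1/2,\psi(c)+1/2)$. Keep the value of $R$ from the proof of Theorem 3, and suppose that events (i)–(iii) and (17) hold. Suppose also that the empirical distribution function is uniformly within $2n^{-1/2}\log n$ of the distribution function of $p_\alpha$. This has high probability, by Hoeffding's inequality at $n$ equally spaced quantiles.

Put $N=\|D\|_n$ and write $D=NP\rho$. Then $\|P\rho\|_n=1$, so $P$ satisfies (15) and (18). By (10) and Cauchy's estimate, $|P|$ and $|P'|$ are at most $e^{O(\sqrt m)}=n^{o(1)}$ on $[-B,B]$. On that interval $\rho$, $1/\rho$ and $\rho'$ are $O(1)$.

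Because $\hat I=\langle f\rho,1+D\rangle_n$, for $|b|\le B$ we have

$$\operatorname{err}(b)-\operatorname{err}(B)=\big\langle(\rho+NP\rho^2)1_{(b,B]},1\big\rangle_n-\int_b^B\varphi\,dx.$$

Integration by parts replaces the sample average with an integral against $p_\alpha$. The error in doing so is at most $(1+N)n^{-1/2+o(1)}\le Nn^{-\delta}$. So, uniformly in $b$,

$$\operatorname{err}(b)-\operatorname{err}(B)=N\int_b^BP\rho\varphi\,dx+O(Nn^{-\delta}). \tag{19}$$

Suppose that $S$ has measure greater than $m^{-2}$. The zeros of $P$ cut $[-B,B]$ into at most $m$ intervals. One of these contains points $b<b'$ of $S$ with $b'-b\ge m^{-3}$. Since $P$ has one sign between them, (19) and (17) give $\int_b^{b'}|P|\,dx\le n^{-\delta+o(1)}$.

Now average over subintervals of length $n^{-\delta/2}$ and use the bound on $P'$. This shows that $|P|\le n^{-\delta/2+o(1)}$ throughout $[b,b']$. Lemma 5 applies, and with (18) it yields

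$$N=\langle D,P\rho\rangle_n\le\epsilon_n\exp(-m/\log^4m)+n^{-1/2+o(1)}.$$

For large $n$ this contradicts (17), and so the first assertion holds.

Let $\Omega_n$ be the high probability event used above. It does not depend on $b$. By Fubini's theorem, $\int_{-B}^B\Pr(\Omega_n,\,b\in S)\,db\le m^{-2}$ for large $n$. These bounds are summable over powers of two. Along that sequence, then, $\Pr(b\in S)\to0$ for almost every $b\in[-B,B]$. Let $B\to\infty$ and $\delta\to0$ through countable sets, and use Theorem 3 for the upper bound. □

In particular, for $c>c_1$ and almost every $b$, the estimated probability diverges in absolute value along these sample sizes.

## 7 A defensive density for the control variates

The usual defensive density protects against poor coverage of the integrand. Here it is the span of the control variates that is poorly covered, since by (11) the damaging mass lies at distance of order $\sqrt m$. This suggests adding a density of that width. Widening the sampling distribution is a known remedy in polynomial least squares (Narayan, Jakeman & Zhou 2017, Cohen & Migliorati 2017). In our setting one extra component suffices, whatever the means are.

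**Theorem 5** *Add $p_0=N(0,m)$ to the list, both as a mixture component with fixed weight $\alpha_0\in(0,1)$ and as a control variate. Let $m\to\infty$ and $m^3/n\to0$, with $a$ fixed. Then for the enlarged list, $\hat I-\hat I_*=o_p(\sigma_*n^{-1/2})$ for any sequence of integrands with $\sigma_*<\infty$.*

**Proof:** By Lemma 4, with $m+1$ densities and $\tau=0$, it is enough to show that $|\mathbf u(x)|=O(m)$ uniformly in $x$. We first give two bounds for $v=P\varphi$ with $P\in\mathcal E$.

The first uses a shift argument, as in Borwein & Erdélyi (2006). For fixed $y$, the function $Q(s)=v(y+s)e^{s^2/2}$ lies in the span of the $e^{(\mu_j-y)s}$. The squares of an orthonormal basis of that span in $L^2[0,1]$ sum to at most $m$ at some point $s_0\in[0,1]$. Apply the Cauchy–Schwarz inequality at $s_0$ to $Q(\cdot-s_0)$, which lies in the same span. This gives $Q(0)^2\le m\int_{-1}^1Q^2\,ds$, and hence

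$$\sup v^2\le em\int v^2\,dx. \tag{20}$$

For the second, take $R=\sqrt m$. Then $|P|\le\sqrt{2\pi}\,e^{m/2}\sup|v|$ on $[-R,R]$. By Lemma 2 and (10), there is a constant $K=K(a)$ with

$$|v(x)|\le e^{-x^2/4}\sup|v|\qquad\text{for }|x|\ge K\sqrt m. \tag{21}$$

Now let $w=v+\beta p_0$ satisfy $\|w/p_\alpha\|=1$. Then $\int|w|\,dx\le1$, and $\int w^2\,dx\le1$ because $p_\alpha\le1$. By (20), $\sup|v|\le\sqrt{em}\,(1+|\beta|)$. Integrate $|\beta|p_0\le|w|+|v|$ over $|x|\ge K\sqrt m$ and use (21), to get

$$|\beta|\int_{|x|\ge K}\varphi\,dx\le1+o(1)(1+|\beta|).$$

Hence $\beta=O(1)$ and $\sup|v|=O(\sqrt m)$.

It follows that $|v|/p_0=O(m)$ everywhere. For $|x|\le K\sqrt m$ this holds because $1/p_0=O(\sqrt m)$, and for larger $|x|$ it holds by (21). Finally, $|w|/p_\alpha\le(|v|/p_0+|\beta|)/\alpha_0=O(m)$. □

The density $p_0$ need not be a good importance sampling density for $f$. If the other weights are scaled down to make room for it, the bound (2) grows by at most the factor $1/(1-\alpha_0)$. In return, the sample size needed to match the optimal coefficients falls from exponential to polynomial in $m$. We do not claim that the power $m^3$ is the best possible.
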